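# The Critical Discount Factor for Obtaining a Piecewise Affine System from a Sharp Infinite-Horizon Linear Program

Claude

*Autonomous unpublished manuscript*

***Abstract*— A continuous piecewise affine function is known to be a linear image of the solution to a parametric linear program. We determine when all of its iterates solve a single time-invariant program with an infinite horizon. Let $f$ be a continuous piecewise affine map of a polytope in $\mathbb R^n$ into its interior, and let $\rho$ be the exponential growth rate of the smallest difference-of-convex decompositions of its iterates. We prove that the trajectories of $f$ are generated by a linear program with discount factor $\beta\in(0,1]$ and a sharp minimum if and only if $\beta\rho<1$. A program with $2n+2$ states suffices, and no convex program with a sharp minimum does better. For $n=1$ we identify $\log\rho$ with the topological pressure of $\log|f'|$, and show that $\beta\rho\le1$ remains necessary under a much weaker well-posedness condition. Under that condition, in every dimension, the topological entropy of $f$ is at most $\frac n2\log(1/\beta)$, and this bound cannot be improved.**

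## I. Introduction

A parametric linear program (PLP) has the form

$$\hat f(p)\in\arg\min_z\ c^\top z\quad\text{s.t.}\quad Fz\le h+Gp. \tag{1}$$

Hempel, Goulart and Lygeros [1] proved that every continuous piecewise affine (PWA) function $f$ with values in $\mathbb R^n$ equals $T\hat f$ for a matrix $T$ and a uniquely solvable PLP with at most $2n$ variables. Their proof writes each component of $f$ as a difference of convex (DC) functions.

In control, $f$ is the transition map of a closed loop $x^+=f(x)$, and (1) accounts for one step of it. The inverse optimal control problem of Kalman [2] asks for more: one time-invariant cost for which entire trajectories are optimal. For linear dynamics and convex costs, this means a program

$$V(p)=\min_{z_0,z_1,\dots}\ \sum_{k=0}^\infty\beta^k\ell(z_k,z_{k+1})\quad\text{s.t.}\quad z_0=E(p) \tag{2}$$

whose solutions satisfy $Tz_k=f^k(p)$. Here $E$ is affine, and the dynamics and constraints are encoded in the domain of the convex stage cost $\ell$. Concatenating copies of (1) does not give such a program, since a wrong step now may lower the cost of later steps. Our main result is that, for programs with a sharp minimum, one number $\rho(f)$ decides whether this can be prevented.

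Previous work on inverse parametric programming concerns the one-step problem. Continuous functions are obtained from convex programs in [3], and PWA functions from quadratic programs in [4]. The convex liftings of [5] recover any continuous PWA control law as the first move of a problem with at most two prediction steps. These results do not make the closed-loop trajectory optimal.

The dynamic problem has been studied in economics, mainly for strictly convex costs without auxiliary states. Every smooth map is optimal for small $\beta$ [6], and an $L$-Lipschitz map is optimal for $\beta<L^{-2}$ [7]. The paper [7] also gives conditions on a *pair* consisting of a policy and a value function. Necessary conditions on $\beta$ go back to [8]. They include the entropy bound $h_{\rm top}\le n\log(1/\beta)$ under strong convexity [9], with one-dimensional refinements in [10]. Exact restrictions are known in special cases, notably $1/4$ for the tent map [11] and $(3-\sqrt5)/2$ for cycles of period three [12], [13]. Chaotic solutions of linear programs appear in [14]. To our knowledge, no exact threshold for general PWA maps was known, even in dimension one.

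Following [1], we allow auxiliary variables, and Section III-B shows that they are needed. Theorem 1 gives the exact threshold for sharp programs in every dimension. Theorem 2 evaluates it in dimension one and shows that no well-posed convex program exceeds it there. Theorem 3 gives the optimal entropy bound for well-posed programs, without strict convexity.

*Notation:* Norms are Euclidean and $\mathbb B$ is the closed unit ball. PWA functions are continuous and have finitely many pieces. **Throughout, $X\subset\mathbb R^n$ is a polytope and $f\colon X\to\operatorname{int}X$ is PWA.** We write $\operatorname{osc}_Dg$ for the diameter of $g(D)$ and $\operatorname{Lip}_Dg$ for the Lipschitz constant on $D$, omitting $D$ when $D=X$. The letter $\mu$ denotes a finitely supported probability measure, with mean $\bar\mu$ and image $g_*\mu$ under $g$. The *Jensen gap* of $g$ is

$$J_g(\mu):=\int g\,d\mu-g(\bar\mu).$$

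## II. Dynamic Inverse Linear Programming

*Definition 1 (Generating program):* A *program* (2) consists of $\beta\in(0,1]$, a convex function $\ell\colon\mathbb R^d\times\mathbb R^d\to[0,\infty]$, an affine map $E$ and a matrix $T$. We require that $TE(p)=p$, and that $Tz,Tz^+\in X$ whenever $\ell(z,z^+)<\infty$.

The program *generates* $f$ if, for every $p\in X$, the minimum is finite and attained and every minimizer satisfies $Tz_k=f^k(p)$ for all $k$. It is *linear* if $\ell$ is PWA on a polytope and $+\infty$ elsewhere. It has *no auxiliary states* if $E$ and $T$ are the identity.

One epigraph variable per stage gives a linear program a linear objective. For a sequence $z$ of finite cost with $z_0=E(p)$, let $x_k:=Tz_k$, and let $\Delta(z)$ be its cost minus $V(p)$.

*Definition 2 (Sharp and well-posed programs):* A program generating $f$ is *sharp* if there is $\kappa>0$ such that, for all $p$ and $z$,

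$$\Delta(z)\ge\kappa\sum_{k}\beta^k\|x_k-f^k(p)\|. \tag{3}$$

It is *well-posed* if for every $\varepsilon>0$ there is $\omega(\varepsilon)>0$ such that, for all $p$, $z$ and $k$,

$$\|x_{k+1}-f(x_k)\|\ge\varepsilon\ \Longrightarrow\ \Delta(z)\ge\omega(\varepsilon)\beta^k. \tag{4}$$

A uniquely solvable PLP (1) has a sharp minimum, uniformly in $p$, by Hoffman's bound [15]. Condition (3) keeps this property over an infinite horizon. For $\beta<1$ it says that minimizers stay optimal when arbitrary terms $c_k^\top x_k$ with $\|c_k\|\le\kappa$ are added to the stage costs. Condition (4) is much weaker; see Lemma 6. Some such condition is needed, because auxiliary states can otherwise imitate a smaller discount factor (Section II-C).

*Definition 3 (DC growth rate):* A real function $W$ *convexifies* a map $g$ on a convex set if $W+v^\top g$ is convex there for every unit vector $v$. Equivalently, $\|J_g(\mu)\|\le J_W(\mu)$ for all $\mu$ on that set. Put

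$$a_k:=\operatorname{osc}f^k+\inf\{\operatorname{osc}W\mid W\text{ convexifies }f^k\text{ on }X\},\qquad \rho(f):=\lim_{k\to\infty}a_k^{1/k}. \tag{5}$$

The limit exists by Lemma 4. Our main result is the following.

*Theorem 1 (Critical discount factor):* For a PWA map $f\colon X\to\operatorname{int}X$ and $\beta\in(0,1]$, the following are equivalent:

1. $\beta\rho(f)<1$.
2. A sharp linear program with discount factor $\beta$ and $d=2n+2$ generates $f$.
3. A sharp convex program with discount factor $\beta$, of any dimension, generates $f$.

For $n=1$, let $I_1,\dots,I_{n_r}$ be the maximal open intervals on which $f$ is affine, with slopes $s_i$. Their endpoints in $\operatorname{int}X$ are the *breakpoints*. For a word $w=w_0\cdots w_{k-1}$ put

$$s_w:=\prod_js_{w_j},\qquad I_w:=\{x\mid f^j(x)\in I_{w_j}\text{ for }0\le j<k\}.$$

We call $w$, or $I_w$, a *$k$-branch* if $s_w\ne0$ and $I_w\neq\emptyset$. Then $I_w$ is an open interval on which $f^k$ has slope $s_w$. Define

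$$Z_k:=\sum_{k\text{-branches }w}|s_w|,\qquad P(f):=\lim_{k\to\infty}\tfrac1k\log Z_k. \tag{6}$$

This limit exists in $[-\infty,\infty)$ because $Z_{k+l}\le Z_kZ_l$. It is the topological pressure [16] of $\log|f'|$ on the itineraries of $f$.

*Theorem 2 (Scalar systems):* Let $n=1$ and let $f\colon X\to\operatorname{int}X$ be PWA. Then $\rho(f)=e^{P(f)}$. If a well-posed convex program of any dimension generates $f$, then $\beta\le e^{-P(f)}$.

*Theorem 3 (Entropy):* If a well-posed convex program of any dimension generates the PWA map $f\colon X\to\operatorname{int}X$, then

$$h_{\rm top}(f)\le\tfrac n2\log(1/\beta).$$

For every $n$ and $\beta<1$, maps generated by sharp linear programs come arbitrarily close to equality.

The proofs are in Sections II-C to II-E. We first collect the lemmas that they share.

### A. Convexifying Functions

Let $Y:=\operatorname{conv}f(X)$. Fix a polytope $X'\subset\operatorname{int}X$ and $r>0$ with $Y+r\mathbb B\subseteq X'$.

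By [1, Lemma 4], each component of a PWA map on $X$ is a difference $\gamma_i-\eta_i$ of convex PWA functions. The PWA function $\sum_i(\gamma_i+\eta_i)$ convexifies that map, so $a_k<\infty$. Convexifiers are called control functions in [17], and part (b) below is the composition estimate from that theory.

*Lemma 4 (Calculus of convexifiers):*

(a) If $W$ convexifies $g$ on $X'$, then $\operatorname{Lip}_YW+\operatorname{Lip}_Yg\le(\operatorname{osc}_{X'}g+3\operatorname{osc}_{X'}W)/r$.

(b) If $W$ convexifies $g$ on $Y$, $M\ge\operatorname{Lip}_YW+\operatorname{Lip}_Yg$, and $h\colon X\to Y$, then

$$\|J_{g\circ h}\|\le J_{W\circ h}+M\|J_h\|. \tag{7}$$

(c) The limit in (5) exists and equals $\inf_k(3a_k/r)^{1/k}$. Moreover, $\operatorname{Lip}f^{k+1}\le(3a_k/r)\operatorname{Lip}f$.

*Proof:* A convex function on $X'$ has Lipschitz constant on $Y$ at most its oscillation divided by $r$. Applying this to $W$ and $W+v^\top g$ gives (a).

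For (b), note that

$$J_{g\circ h}(\mu)-J_g(h_*\mu)=g\Big(\int h\,d\mu\Big)-g(h(\bar\mu))$$

has norm at most $\operatorname{Lip}_Yg\,\|J_h(\mu)\|$. The same holds with $W$ in place of $g$. Combine both estimates with $\|J_g(h_*\mu)\|\le J_W(h_*\mu)$.

For (c), let $W$ and $U$ convexify $f^k$ and $f^l$, and put $M=\operatorname{Lip}_YW+\operatorname{Lip}_Yf^k$. By (b), $W\circ f^l+MU$ convexifies $f^{k+l}$. Hence $a_{k+l}\le M(\operatorname{osc}f^l+\operatorname{osc}U)$, and (a) gives $a_{k+l}\le(3/r)a_ka_l$. Fekete's lemma now applies to $3a_k/r$. The Lipschitz bound follows from (a). ∎

The infimum in (5) runs over arbitrary convex functions, whereas a linear program needs PWA ones. An ordinary PWA approximation of $W$ need not retain the creases that $g$ requires. We instead glue local solutions, in the manner of Richberg's smoothing method [18].

*Lemma 5 (PWA convexifiers are dense):* Let $W$ convexify a PWA map $g$ on $X$. Then $W$ is a uniform limit on $X'$ of PWA functions that convexify $g$ on $X'$.

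*Proof:* Passing to $tW(x/t)$ and $tg(x/t)$ on the cones over $\operatorname{int}X$ and $X'$, it suffices to prove the following.

*Claim.* Let $\mathcal O\subseteq\mathbb R^m$ be an open convex cone. Let $\mathcal C\subseteq\mathcal O\cup\{0\}$ be a polyhedral cone that is pointed or equal to $\mathbb R^m$. Let $g$ and $W$ be positively homogeneous, with $g$ PWA and $W$ convexifying $g$ on $\mathcal O$. For every $\varepsilon>0$, some positively homogeneous PWA function $\tilde W$ convexifies $g$ on $\mathcal C$ and satisfies $W\le\tilde W\le W+2\varepsilon\|\cdot\|$ there.

We use induction on $m$. For $m=1$ take $\tilde W=W$. Let $m\ge2$ and put $W^\varepsilon:=W+\varepsilon\|\cdot\|$.

Fix a unit vector $u\in\mathcal C$, and let $W_u,g_u$ be the directional derivatives of $W,g$ at $u$. Directional derivatives of convex functions are convex, so $W_u$ convexifies $g_u$ on $\mathbb R^m$. Sublinearity gives $W_u\le W$ on $\mathcal O$. Homogeneity gives

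$$W_u(y+tu)=W_u(y)+tW(u),\qquad g_u(y+tu)=g_u(y)+tg(u)\qquad(t\in\mathbb R).$$

Since $g$ is PWA, there is $r_u\in(0,1)$ such that $g=g_u$ on the cone

$$\mathcal C_u:=\{y\mid u^\top y\ge(1-r_u)\|y\|\}\subseteq\mathcal O\cup\{0\}.$$

Let $\eta:=\varepsilon r_u/2$. Apply the induction hypothesis to $W_u,g_u$ on the whole space $u^\perp$, and extend the result along $u$ with slope $W(u)$. This yields a homogeneous PWA convexifier $w$ of $g_u$ with $W_u\le w\le W_u+\eta\|\cdot\|$. Put $w_u(y):=w(y)+(\varepsilon+\eta)u^\top y$. Then

$$w_u(u)>W^\varepsilon(u),\qquad w_u\le W+2\varepsilon\|\cdot\|\ \text{ on }\mathcal C_u,\qquad w_u<W^\varepsilon\ \text{ on }\partial\mathcal C_u\setminus\{0\}.$$

The last inequality holds because $\eta+(\varepsilon+\eta)(1-r_u)<\varepsilon$.

By compactness, finitely many of the open cones $\{y\in\operatorname{int}\mathcal C_u\mid w_u(y)>W^\varepsilon(y)\}$ cover $\mathcal C\setminus\{0\}$. Using only these $u$, define

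$$\tilde W(y):=\max\{w_u(y)\mid y\in\mathcal C_u\}.$$

This function satisfies the required bounds. Near a point $y\in\mathcal C\setminus\{0\}$, the maximum exceeds $W^\varepsilon$, while every term with $y\in\partial\mathcal C_u$ lies below $W^\varepsilon$. Thus, near $y$,

$$\tilde W+v^\top g=\max\{w_u+v^\top g_u\mid y\in\operatorname{int}\mathcal C_u\},$$

which is convex for every unit vector $v$.

It follows that $\tilde W+v^\top g$ is continuous on $\mathcal C$ and convex on all segments that miss the origin. By continuity it is convex on the remaining segments too. Finally, $\tilde W$ is a continuous selection from finitely many linear functions, so it is PWA. ∎

### B. Value Functions of Generating Programs

*Lemma 6 (Sufficient conditions for well-posedness):* A program generating $f$ is well-posed in each of these cases:

(a) it is sharp;

(b) $\ell(z,z^+)-\alpha\|Tz\|^2$ is convex for some $\alpha>0$;

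(c) it has no auxiliary states and $\ell$ is lower semicontinuous.

*Proof:* Case (a) follows from

$$\|x_{k+1}-f(x_k)\|\le\|x_{k+1}-f^{k+1}(p)\|+\operatorname{Lip}f\,\|x_k-f^k(p)\|.$$

In case (b), the midpoint of $z$ and a minimizer costs at least $V(p)$. This gives $\Delta(z)\ge\frac\alpha2\sum_k\beta^k\|x_k-f^k(p)\|^2$, and the same inequality applies.

In case (c), $V$ is lower semicontinuous by compactness of $X^{\mathbb N}$. It is also upper semicontinuous, being finite and convex on a polytope. Hence $s(x,y):=\ell(x,y)+\beta V(y)-V(x)$ is lower semicontinuous. It is nonnegative and vanishes only when $y=f(x)$, so it is bounded away from zero where $\|y-f(x)\|\ge\varepsilon$. Telescoping gives $\Delta(z)\ge\beta^ks(x_k,x_{k+1})$. ∎

The next lemma averages optimal trajectories, a standard device in [7]–[9].

*Lemma 7 (Averaging):* The value function of a program generating $f$ is convex and bounded on $X$, and Lipschitz on $X'$. If the program is sharp, then

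$$J_V(\mu)\ge\kappa\sum_k\beta^k\|J_{f^k}(\mu)\|. \tag{8}$$

If it is well-posed, then

$$\|J_f(f^k_*\mu)\|\ge\varepsilon\ \Longrightarrow\ J_V(\mu)\ge\omega(\varepsilon)\beta^k. \tag{9}$$

*Proof:* Average minimizers with respect to $\mu$. The resulting sequence $z$ starts at $E(\bar\mu)$ and costs at most $\int V\,d\mu$, so $0\le\Delta(z)\le J_V(\mu)$. Thus $V$ is convex. It lies between $0$ and its largest value at a vertex of $X$, and hence is Lipschitz on $X'$. Since $x_k=\int f^kd\mu$, conditions (3) and (4) become (8) and (9). ∎

### C. Proof of Theorem 1

The implication 2 ⇒ 3 is immediate.

**1 ⇒ 2.** Since $\beta^ka_k\to0$, Lemmas 5 and 4(a) give PWA convexifiers $\tilde W_k$ of $f^k$ on $X'$ such that $M_k:=\operatorname{Lip}_Y\tilde W_k+\operatorname{Lip}_Yf^k$ satisfies $\beta^kM_k\to0$.

Let $U$ be a PWA convexifier of $f$ on $X$. By (7), the PWA function $W:=\tilde W_k\circ f+M_kU$ convexifies $f^{K}$ on $X$, where $K=k+1$. Also

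$$\operatorname{Lip}W+\operatorname{Lip}f^K\le M_k(\operatorname{Lip}f+\operatorname{Lip}U).$$

Fix $K\ge3$ so large that $\beta^K(\operatorname{Lip}W+\operatorname{Lip}f^K)\le1/4$.

Let $x^*$ be a fixed point of $f$, which exists by Brouwer's theorem. Subtract from $W$ an affine function supporting it at $x^*$. The result $W_K$ is nonnegative, vanishes at $x^*$, and has at most twice the Lipschitz constant of $W$.

For $1\le i<K$, normalize a PWA convexifier of $f^i$ in the same way, and multiply it by $\theta\in(0,1]$ to obtain $W_i$. For small $\theta$, the sum $S:=\sum_{i=1}^KW_i$ satisfies

$$\gamma(\operatorname{Lip}S+\operatorname{Lip}f^K)\le\tfrac34,\qquad\gamma:=\beta^K. \tag{10}$$

The state of the program consists of $x$, a stored copy of $x$, and a planar clock. Let $o_0,\dots,o_{K-1}$ be the vertices of a convex $K$-gon in $\mathbb R^2$, and put

$$\phi_i(\xi):=(f^i(\xi),\xi,o_i)\quad(0\le i<K),\qquad\phi_K(\xi):=\phi_0(f^K(\xi)).$$

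As in [3] and [5], we take the convex hull of a lifted graph:

$$\Pi:=\operatorname{conv}\big\{\big(\phi_{i-1}(\xi),\ \phi_i(\xi),\ \beta^{1-i}W_i(\xi)\big)\ \big|\ \xi\in X,\ 1\le i\le K\big\}.$$

This is a polytope. Define

$$\ell(z,z^+):=\min\{t\mid(z,z^+,t)\in\Pi\},\qquad E:=\phi_0,$$

and let $T$ select the first block. This is a linear program with $d=2n+2$.

Consider a sequence $z$ of finite cost. Because $o_{i-1}$ is a vertex, a transition that starts with this clock value is a convex combination of generators with index $i$ only. The clock therefore cycles, and the stored copy equals $\xi_j:=x_{jK}$ at times $jK,\dots,jK+K-1$.

The transition into time $jK+i$, where $1\le i\le K$, has discounted cost $\gamma^j\int W_i\,d\mu$ for some $\mu$ with $\bar\mu=\xi_j$ and $\int f^id\mu=x_{jK+i}$. Put $e_{j,i}:=\|x_{jK+i}-f^i(\xi_j)\|=\|J_{f^i}(\mu)\|$. Then block $j$ costs at least

$$\gamma^j\Big(S(\xi_j)+e_{j,K}+\theta\sum_{i<K}e_{j,i}\Big).$$

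The true trajectory is feasible, and its cost is $V^*:=\sum_j\gamma^jS(f^{jK}(p))$. This is clearly finite for $\beta<1$. For $\beta=1$ it is finite because $f^K$ is a contraction by (10) and $S(x^*)=0$.

Let $d_j:=\|\xi_j-f^{jK}(p)\|$. Then $d_0=0$, and

$$e_{j,K}\ge d_{j+1}-\operatorname{Lip}f^K\,d_j,\qquad S(\xi_j)\ge S(f^{jK}(p))-\operatorname{Lip}S\,d_j.$$

Sum over $j<N$, use (10), and let $N\to\infty$. The cost of $z$ is at least

$$V^*+\tfrac14\sum_j\gamma^jd_{j+1}+\theta\sum_j\sum_{i<K}\gamma^je_{j,i}.$$

Since $\|x_{jK+i}-f^{jK+i}(p)\|\le e_{j,i}+\operatorname{Lip}f^i\,d_j$, this proves that $V(p)=V^*$, that the minimizer is unique, and that (3) holds.

**3 ⇒ 1.** Scale $\ell$ so that $\kappa=1$. By (8), $V$ convexifies every map $\beta^kf^k$, which already gives $\beta\rho\le1$. To obtain strict inequality we adapt Datko's summation argument [19].

By Lemma 4(a), there is $M$ with $\operatorname{Lip}_YV+\operatorname{Lip}_Y(\beta^kf^k)\le M$ for all $k\ge0$. For $1\le k\le N$, apply (7) with $g=\beta^{N-k}f^{N-k}$ and $h=f^k$:

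$$\beta^{N-k}\|J_{f^N}\|\le J_{V\circ f^k}+M\|J_{f^k}\|.$$

Multiply by $\beta^k$, sum over $k$, and use (8). This shows that $\sum_{k=1}^N\beta^kV\circ f^k+MV$ convexifies $N\beta^Nf^N$. Hence

$$\beta^Na_N\le\beta^N\operatorname{osc}f^N+\frac MN\Big(\operatorname{osc}V+\sum_{k=1}^N\beta^k\operatorname{osc}f^k\Big).$$

If $\beta^k\operatorname{osc}f^k\to0$, the right side tends to zero, and Lemma 4(c) gives $\beta\rho<1$. This settles the case $\beta<1$.

For $\beta=1$ we must show that $\operatorname{osc}f^k\to0$. The iterates are uniformly Lipschitz. By (8), $J_{f^k}(\mu)\to0$ for each $\mu$, so all subsequential limits are affine. Choose $k_j$ with $k_{j+1}-k_j\to\infty$ and $f^{k_j}\to g$ uniformly. Let $\pi$ be a limit point of $f^{k_{j+1}-k_j}$. Then $\pi\circ g=g$.

The affine map $\pi$ therefore fixes every point of $X$ in the affine hull of $g(X)$. If $g$ were not constant, one of these points would lie on $\partial X$, contradicting $\pi(X)\subseteq Y$. Thus $g$ is constant, and the nonincreasing sequence $\operatorname{osc}f^k$ tends to zero. ∎

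Without a condition such as (3) or (4) there is no threshold. To see this, take a linear program that generates $f$ with a small discount factor $\beta_0<1$. Add a flag that marks time zero and a state $b\in[0,\max\ell/(1-\beta_0)]$, where the maximum is over the domain of $\ell$. Charge $\ell(z_0,z_1)+\beta_0b_1$ in the first step. Afterwards charge nothing, but require $b_k\ge\ell(z_k,z_{k+1})+\beta_0b_{k+1}$. The convex hull of these two kinds of transition defines a linear program that generates $f$ for every $\beta$.

### D. Proof of Theorem 2

Let $n=1$. Let $L_k$ be the largest $|s_w|$ over $k$-branches, or zero if there are none, and put $\Lambda:=\lim\frac1k\log L_k$. Let $Z_k^\varepsilon$ be the part of the sum (6) over branches for which $f^k(I_w)$ contains $[c-\varepsilon,c+\varepsilon]$ for some breakpoint $c$.

Well-posedness bounds $Z_k^\varepsilon$ directly. The next two lemmas account for the remaining branches.

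*Lemma 8 (Counting branches):* For every $m$ there is $\varepsilon>0$ such that, for all $k\ge1$,

$$Z_{k+m}\le3L_mZ_k+\sum_{j=0}^{m-1}Z^\varepsilon_{k+j}Z_{m-j}. \tag{11}$$

*Proof:* We may assume that $m$-branches exist. Let $\eta$ be their smallest length. The extensions $wv$ of a $k$-branch $w$ correspond to the $m$-branches $I_v$ that meet the open interval $D:=f^k(I_w)$. Order these from left to right. All but the first and the last two have a right endpoint $e$ with $(e-\eta,e+\eta)\subseteq D$. The exceptions contribute at most $3L_m|s_w|$.

For any other $v$, let $j<m$ be the first index with $f^j(e)\notin I_{v_j}$, and put $v':=v_0\cdots v_{j-1}$. The point $c:=f^j(e)$ is an endpoint of $I_{v_j}$ and lies in $f(X)$, so it is a breakpoint. The image of the branch $wv'$ contains $f^j((e-\eta,e+\eta)\cap I_{v'})$. This is a neighborhood of $c$ that depends only on $v$. There are finitely many $v$, so one choice of $\varepsilon$ ensures that $wv'$ is always counted in $Z^\varepsilon_{k+j}$. Summing gives (11). ∎

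A *repeller with exponent $\frac1q\log\sigma$* is a point $y=f^q(y)$ such that $f^q$ has slope $\sigma>1$ on a one-sided neighborhood of $y$. The following lemma is in the spirit of the approximation of invariant measures by periodic orbits [20]. We give a proof because $\log|f'|$ is discontinuous and may equal $-\infty$.

*Lemma 9 (Repellers):* If $0<\Lambda'<\Lambda$, then $f$ has a repeller with exponent at least $\Lambda'$.

*Proof:* Repeat a word attaining $L_k$ periodically, and take a weak limit of the corresponding shift-invariant measures. The limit is carried by sequences all of whose finite subwords are branches, and $\log|s_{w_0}|$ has mean $\Lambda$. No ergodic component has a larger mean, so we may pass to one whose mean is $\Lambda$.

For almost every sequence $w$, the closures of its nested branches shrink to a point $\pi(w)$. The map $\pi$ intertwines the shift with $f$, so the image measure $\nu$ is invariant and ergodic for $f$.

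Suppose that $\nu$ has an atom. Then it is carried by an orbit of some period $q$. For a typical $w$, the numbers $s_{w_0\cdots w_{k-1}}$ are the slopes of $f^k$ on one fixed side of $y=\pi(w)$. Under iteration of $f^q$, the sequence of sides of $y$ visited has period two from its second term on. Hence $f^{2q}$ preserves one side, with slope $e^{2q\Lambda}$, and $y$ is the required repeller.

Now let $\nu$ have no atoms, so that $\int\log|f'|\,d\nu=\Lambda$. For $\eta>0$, let $G$ be the set of points joined to a breakpoint by an interval of $\nu$-measure at most $\eta$. Then $\nu(G)\le2n_r\eta$.

Suppose that an interval $H\ni x$ satisfies $\nu(f^j(H))\le\eta$ for all $j<k$. Then $f^j(H)$ contains no breakpoint unless $f^j(x)\in G$. Apply Birkhoff's theorem to $\log|f'|$ and to the indicator of $G$. Since ratios of nonzero slopes of $f$ are bounded, for small $\eta$, almost every $x$ and all $k\ge k(x)$, such an $H$ has the property

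$$\text{every nonzero slope of }f^k\text{ on }H\text{ has modulus at least }e^{k\Lambda'}. \tag{12}$$

Call these points $x$ typical. We claim that (12) holds for some $k$ and some $H=[u,v]$ with $u<v$, $f^k(u)\le u$ and $f^k(v)\ge v$. There are two cases.

*Case 1: some interval $H_0$ with $\nu(H_0)>0$ has $\nu(f^j(H_0))\le\eta$ for all $j\ge0$.* Its interior contains a typical point and infinitely many recurrent points. For a continuous interval map, recurrent points lie in the closure of the periodic points [21]. So $H_0$ contains periodic points $u<v$. Take for $k$ a large common period.

*Case 2: there is no such interval.* Divide $X$ into finitely many closed intervals $Q_i$ with $0<\nu(Q_i)\le\eta/3$. In each $\operatorname{int}Q_i$, choose a typical point $x_i$ of the support of $\nu$ and a closed interval $H_i\subseteq Q_i$ around it. Let $k_i$ be the first time at which $\nu(f^{k_i}(H_i))>\eta$. Shrinking $H_i$ makes $k_i\ge k(x_i)$, so (12) holds for $H_i$ and $k_i$.

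Each image $f^{k_i}(H_i)$ contains some $Q_j\supseteq H_j$, so these coverings contain a cycle, say through $H_i$. Pull $H_i$ back along the cycle, going around twice if the order of the endpoints is reversed. This gives $[u,v]\subseteq H_i$ whose images follow the cycle, with $f^k(u)=\min H_i$ and $f^k(v)=\max H_i$. The chain rule gives (12), and the claim is proved.

On $[u,v]$ the function $f^k(x)-x$ has no constant piece. It is nonpositive at $u$ and nonnegative at $v$, so it has a zero adjacent to a piece of positive slope. On that piece $f^k$ has slope greater than one, hence at least $e^{k\Lambda'}$ by (12). ∎

*Proof of Theorem 2:* Suppose that a well-posed program generates $f$. Restricting $f$ to $X'$ does not change $P$, since deleting the first letter of a branch leaves a branch of the restriction. We use only (9), so we may assume that $V$ is Lipschitz on $X$.

Let $\varepsilon$ be smaller than the length of every $I_i$. Suppose that $f^k$ maps $[x,y]$ affinely, with slope $s$, onto $[c-\varepsilon,c+\varepsilon]$ for a breakpoint $c$. Let $\mu$ be uniform on $\{x,y\}$. Then $|J_f(f^k_*\mu)|$ is $\varepsilon/2$ times the modulus of the slope jump at $c$. By (9) and convexity, there is $\omega>0$, depending only on $\varepsilon$, such that

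$$\omega\beta^k\le J_V(\mu)\le\frac{y-x}4\big(V'(y-)-V'(x+)\big),\qquad y-x=\frac{2\varepsilon}{|s|}.$$

The total increase of $V'$ is at most $2\operatorname{Lip}V$. Every disjoint family of such intervals therefore satisfies

$$\sum|s|\le C_\varepsilon\beta^{-k}. \tag{13}$$

In particular $Z_k^\varepsilon\le C_\varepsilon\beta^{-k}$. Inequality (11), which persists when $\varepsilon$ is decreased, now gives $mP\le\max\{\log(3L_m),\,m\log(1/\beta)\}$. Letting $m\to\infty$, we obtain

$$P\le\max\{\Lambda,\log(1/\beta)\}.$$

Next consider a repeller $y$, with $f^q$ of slope $\sigma>1$ on the one-sided neighborhood $H$. Since $X$ is bounded, there is a least $j$ for which $f^{j+1}$ is not affine on $H$. Then $f^j(H)$ has a breakpoint in its interior. Shrink $H$ towards $y$ by the factor $\sigma^{-t}$. The map $f^{qt+j}$ sends this interval affinely onto $f^j(H)$, with slope proportional to $\sigma^t$. Letting $t\to\infty$ in (13) gives $\sigma\le\beta^{-q}$.

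By Lemma 9 and $\beta\le1$, it follows that $\Lambda\le\log(1/\beta)$. Hence $\beta\le e^{-P}$.

It remains to prove $\rho=e^P$ for the original map. The slope jumps of $f^k$ have total modulus at most $2Z_k$. Summing the functions $\max\{x-y,0\}$ over the jump points $y$, weighted by these moduli, gives a convexifier of $f^k$. So $a_k\le3Z_k\operatorname{diam}X$, and $\rho\le e^P$.

If $\rho\ge1$, Theorem 1 and Lemma 6 provide a well-posed program for every $\beta<1/\rho$, so $e^P\le\rho$. If $\rho<1$, then $\operatorname{osc}f^k\to0$, so $Z_k^\varepsilon=0$ for large $k$. Inequality (11) then gives $P\le\Lambda$, and Lemma 4(c) gives $\Lambda\le\log\rho$. ∎

### E. Proof of Theorem 3

Restrict $f$ to $X'$, which preserves its entropy. Choose a subgradient $\zeta(x)$ of $V$ at each $x\in X'$. These subgradients are bounded.

We first partition $X'$ by a device from polyhedral approximation [22]. For $0<\eta\le1$, divide $X'$ into at most $C\eta^{-n/2}$ cells, on each of which $x+\zeta(x)$ has oscillation at most $\sqrt\eta$. For $x,y$ in one cell, the inequality $4a^\top b\le\|a+b\|^2$ gives

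$$0\le V(y)-V(x)-\zeta(x)^\top(y-x)\le(\zeta(y)-\zeta(x))^\top(y-x)\le\eta/4.$$

The first inequality holds for all $y\in X$. Hence $J_V(\mu)\le\eta/4$ for every $\mu$ supported in a cell.

Fix $\delta>0$ and $m\in\mathbb N$. Choose $\varepsilon$ so that any sequence with $\|x_{k+1}-f(x_k)\|<\varepsilon$ stays within $\delta$ of the orbit of its first point for $m$ steps. Let $N$ be a multiple of $m$, and take $\eta=\min\{1,\omega(\varepsilon)\}\beta^N$.

For $\mu$ on a cell $Q$, the sequence $x_k=\int f^kd\mu$ has step errors below $\varepsilon$ up to time $N$, by (9). Put $\Phi:=(f^0,\dots,f^{m-1})$, with the maximum of the $m$ block norms on its range. Then

$$\|J_\Phi(\mu)\|\le\delta\quad\text{for all }\mu\text{ on }D:=f^k(Q),\qquad k\le N-m. \tag{14}$$

We deduce that $\Phi$ is almost affine on $D$. Choose points $y_i\in D$ spanning a simplex in the affine hull of $D$ with at least half the supremal volume. Every $y\in D$ then has barycentric coordinates with $|t_i|\le2$. Move the negative terms of $y=\sum t_iy_i$ to the left side. This gives two measures on $D$ with equal means and equal masses, the mass being at most $2(n+1)$. By (14),

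$$\Big\|\Phi(y)-\sum t_i\Phi(y_i)\Big\|\le\delta':=4(n+1)\delta.$$

Thus $\Phi(D)$ has diameter at most $\operatorname{diam}X$ and lies within $\delta'$ of an affine space of dimension at most $n$. A volume comparison in that space covers $\Phi(D)$ by $C_\delta$ sets of diameter at most $4\delta'$, where $C_\delta$ does not depend on $m$.

Apply this at $k=0,m,\dots,N-m$. Then $X'$ is covered by at most $C\eta^{-n/2}C_\delta^{N/m}$ sets on which each of the first $N$ iterates has oscillation at most $4\delta'$. As $N\to\infty$, this count has exponential rate

$$\tfrac n2\log(1/\beta)+\tfrac1m\log C_\delta.$$

Letting $m\to\infty$ and then $\delta\to0$ proves the bound.

For optimality, let $g\colon[0,1]\to[0,1]$ be PWA with slopes $\pm s$, where $s>1$, and extend it by constants to $[-1,2]$. Its entropy and the growth rate of its number of monotone branches both equal $\log s$ [23]. Hence $\rho(g)=s^2$ by Theorem 2.

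The product $f$ of $n$ copies of $g$ has entropy $n\log s$. Adding convexifiers of the factors shows that $\rho(f)\le s^2$. By Theorem 1, a sharp linear program generates $f$ whenever $s<\beta^{-1/2}$. ∎

### F. Application to Control Systems

Consider a plant $x^+=Ax+Bu$ with $B$ of full column rank. Let $u=\psi(x)$ be a PWA feedback whose closed loop $f$ maps $X$ into its interior.

Add the constraint $Tz^+-ATz\in\operatorname{range}B$ to the program of Theorem 1. This removes no minimizer, and it makes $u$ a linear function of $(z,z^+)$. Taking $\beta=1$ answers Kalman's question in this setting:

*The feedback $\psi$ is optimal for a sharp, undiscounted problem with convex PWA cost, polyhedral constraints and $n+2$ controller states if and only if $\rho(f)<1$. Allowing more controller states or general convex costs, while keeping sharpness, admits no further feedback laws.*

By Lemma 4(c), $\rho(f)<1$ forces some iterate of $f$ to be a contraction. For $n=1$ the converse holds, since (11) then gives $P\le\Lambda<0$. Section III-B shows that the converse fails for $n=2$.

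Whenever $\beta\rho(f)<1$, a quadratic cost is also available. Adding $\alpha\|Tz-x^*\|^2$ to $\ell$, with $0<2\alpha\operatorname{diam}X<\kappa$, preserves the minimizers by (3). For $n=1$, Theorem 2 and Lemma 6(b) then show that $\min\{1,e^{-P(f)}\}$ is also the supremum of the admissible discount factors for costs that are strongly convex in $x$.

## III. Examples

### A. One-Dimensional Example

On $X=[-1,2]$ let

$$f(x)=\max\{0,\min\{4x,\tfrac43(1-x)\}\}.$$

Both nonconstant pieces map onto $(0,1)$, so $Z_k=(4+\frac43)^k$. A sharp linear program with four states generates $f$ for every $\beta<3/16$. No well-posed convex program does so for $\beta>3/16$.

For comparison, the sufficient condition $\beta<L^{-2}$ gives $1/16$, and the entropy bound of Theorem 3 gives $1/4$. Neither locates the threshold.

### B. Two-Dimensional Examples

*Auxiliary states are needed.* On $X=[-2,2]^2$, with $R\ge2$, define

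$$b(x)=\min\{1,2\max\{0,x_2-|x_1|\}\},\qquad\varphi(x)=\max\{-b(x),\min\{b(x),Rx_1\}\},$$

and let $f=(\varphi,|\varphi|)$. Then $f^2=0$, so $\rho(f)=0$ and Theorem 1 applies for every $\beta$.

Suppose that a convex program without auxiliary states generates $f$. Put

$$G(t):=\tfrac12\big(V(t,1)+V(-t,1)\big)-V(0,1).$$

The optimal transitions $(\pm1/R,1)\mapsto(\pm1,1)$ average to $(0,1)\mapsto(0,1)$. This transition is not optimal, because $f(0,1)=0$. Convexity of $\ell$ therefore gives $G(1/R)>\beta G(1)$. Convexity of $V$ gives $G(1)\ge RG(1/R)\ge0$. Hence $\beta<1/R$, which can be arbitrarily small.

*Stability does not imply optimality.* Let $g\colon[-1,1]\to[-1,1]$ be a zigzag with $m\ge2$ surjective pieces of slope $\pm m$. On $X=[-1,1]^2$, with $0<\lambda<1$, put $f(0)=0$ and

$$f(x)=\lambda t\,\big(g(x_1/t),\,1\big),\qquad t=\|x\|_\infty.$$

This map is PWA. It satisfies $\|f(x)\|_\infty=\lambda\|x\|_\infty$ and $\operatorname{Lip}f\le\lambda(2m+2)$.

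On the edge $x_2=1$, the first component of $f^k$ is $\lambda^kg^k$. It has $m^k-1$ equally spaced slope jumps of modulus $2\lambda^km^k$. The slope of any convexifier must therefore increase by at least a constant times $(\lambda m^2)^k$ over the middle half of the edge. Hence $\rho(f)\ge\lambda m^2$.

With $\lambda=m^{-3/2}$ and $m$ large, this gives contractions with arbitrarily small Lipschitz constant that no sharp program with $\beta\ge m^{-1/2}$ generates.

Now suppose that a program generates $f$ and that $\ell-\alpha\|Tz\|^2$ is convex for some $\alpha>0$. Averaging the minimizers from the two ends of a piece of $g^k$ gives $J_V\ge\alpha\beta^k\lambda^{2k}$. The slope of $V(\cdot,1)$ thus increases by at least $2\alpha(\beta\lambda^2m)^k$ across each piece. Summing over the middle half of the edge gives $\beta\lambda^2m^2\le1$.

For $\lambda=1/2$ and $m=3$, the state norm is halved at every step. Yet no undiscounted convex problem with a strongly convex state cost generates $f$, whatever auxiliary states it uses.

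## IV. Conclusion and Outlook

For a PWA map of a polytope into its interior, the one-step inverse problem is always solvable, while the sharp infinite-horizon problem is solvable exactly when $\beta\rho(f)<1$. The growth of DC decompositions under iteration is the only obstruction, and linear programs with $2n+2$ states are as expressive as all sharp convex programs.

Several questions remain. For $n\ge2$ we have not determined the threshold for programs that are merely well-posed or strongly convex, and we give no algorithm for computing $\rho(f)$. For $n=1$, the boundary case $\beta=e^{-P(f)}$ is decided only for sharp programs. Finally, our construction bounds the number of states but not the number of inequalities, which may grow rapidly as $\beta\rho(f)$ approaches one.
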